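# Just reorder the repeats: beating the 1/p memory bound for set disjointness in recurrent models

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent language models compress their context into a small state, and repeating the context helps them choose what to keep. Arora et al. (2024b) study this through set disjointness (SD) and bound the benefit: for two sets of $N/2$ elements, a prompt with $p$ verbatim copies still requires $\Omega(N/p)$ bits of state. We show that this limit comes from repeating the context *in the same order*. We keep their general recurrent model, which allows arbitrary state updates, and reorder each copy by a fixed permutation that is independent of the data and known to the model.

1. For a universe of size $\Theta(N)$ and any $p$ between a large constant and $\log^3N$, a randomized model solves SD with $O(N2^{-p^{1/19}})$ bits. If the universe has at least $2N$ elements, no fixed arrangement of $pN$ tokens gets below $N2^{-O(p)}$.
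2. For every constant $C$ and elements of $N^{o(1)}$ bits, a deterministic model with a suitable $p$ solves SD with $S$ bits, where $p^CS\le N^{1-\Omega(1)}$.

The second result gives deterministic oblivious branching programs for element distinctness whose length $T$ and space $S$ satisfy $T^2S\le N^{3-\Omega(1)}$. To our knowledge, no such bound was known even for randomized, adaptive programs. Associative recall does not share these gains: it needs about $N/p^2$ bits under every fixed arrangement. Our bounds are asymptotic, and they count tokens read and bits stored, not arithmetic.

## 1 Introduction

A recurrent model must decide what to store before it knows what will be asked. Arora et al. (2024b) formalize this difficulty with SD: the context lists two sets $A$ and $B$, and the model must say whether they intersect. They show that a second copy of the context lets the model store only the smaller set. They also show that further copies have limited value, since $p$ copies require $\Omega(\min\{|A|,|B|\}/p)$ bits.

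Their prompts repeat the context verbatim. A prompt of the same length could instead show each copy in a different order:

$$
\underbrace{u_1u_2u_3u_4\mid u_1u_2u_3u_4\mid u_1u_2u_3u_4}_{\textbf{Verbatim}}
\qquad
\underbrace{u_1u_2u_3u_4\mid u_1u_3u_2u_4\mid u_1u_4u_2u_3}_{\textbf{Permuted}}
$$

The orders must be fixed before the data is seen, because sorting by value would make SD trivial. *Can such blind reordering reduce the memory below $N/p$?*

A counting heuristic suggests that it cannot. Any of $N^2/4$ pairs of positions might match. A model holding $s$ elements compares each new token with only $s$ others, so it seems to need $pNs\ge N^2/4$ in any order. We show that a model which stores linear combinations of tokens escapes this count.

**Understanding order across copies.** With permuted copies, the state can fall faster than every power of $p$. Over a universe of linear size, it falls stretched-exponentially in $p$ for $p$ up to $\log^3N$ (Theorem 4). It cannot fall faster than exponentially (Proposition 3). For $p$ a small power of $N$, a deterministic model achieves any desired power of $p$ (Theorem 5).

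**Beyond prompting.** A recurrent model reading a fixed arrangement of its input is an oblivious branching program. Theorem 5 therefore bears on the time-space tradeoff for element distinctness. When space is slightly sublinear, it improves the tradeoff $T^2S=\tilde O(N^3)$ of Beame, Clifford and Machmouchi (2013) in the branching program model (Corollary 7).

**Disjointness versus recall.** Answering many recall queries still needs about $N/p^2$ bits (Proposition 6). Once copies may be reordered, the yes/no SD problem is much easier than the recall task that it was chosen to represent.

Our contributions are a method for evaluating low-degree polynomials from permuted copies (Theorem 8) and the two SD models built from it. The two lower bounds adapt classical arguments, and we include them to show how far the improvement can go.

## 2 Background

**Recall and repetition.** Arora et al. (2024a) prove a tradeoff between state size and recall, and Arora et al. (2024b) show how repetition changes it. Repetition also helps Transformers in practice (Leviathan et al., 2025), and Yu et al. (2024) test shuffled and reversed copies experimentally. If tokens arrive as fresh random samples, so that the model does not know the future order, element distinctness requires $TS=\tilde\Omega(N^2)$ (Garg et al., 2026). Our models know the order in advance.

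**Time-space tradeoffs.** Element distinctness (ED) asks whether a list of $N$ elements has a repeat. Sorting gives $TS=\tilde O(N^2)$ (Munro and Paterson, 1980). This is nearly optimal for comparison algorithms (Yao, 1994), and it is the best earlier deterministic bound that we know.

Beame et al. (2013) obtain $T^2S=\tilde O(N^3)$ using adaptive access and a random oracle. Chen et al. (2022) and Lyu and Zhu (2023) remove the oracle. That tradeoff is optimal for *listing* an intersection (Patt-Shamir and Peleg, 1993; Dinur, 2020). Lyu and Zhu note that separating ED from listing would take new ideas, and that an improvement looks difficult even for branching programs. We give such a separation for branching programs. Appendix A credits the techniques that we use.

## 3 Understanding the role of order across copies

### 3.1 Setup

The context is $u=(u_1,\dots,u_N)$, with elements from a universe $\{0,1\}^n$ of size $U=2^n\ge N$. In SD, the context lists $A$ and then $B$, each without repetition. The sets intersect exactly when $u$ has a repeat, so every model for ED solves SD. A separator can be treated as one more distinct element.

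**Definition 1 (Templates).** A *template* of length $T$ is a sequence $\sigma\in[N]^T$ that does not depend on $u$. Its prompt is $u_{\sigma_1},\dots,u_{\sigma_T}$. A *PR-$p$ template*, for "permuted reading", is a concatenation of $p$ permutations of $[N]$. We call each permutation a *read*.

The JR-$p$ prompts of Arora et al. use the identity permutation in every read.

**Definition 2 (Recurrent models).** A model with state size $S$ has states $Z^i\in\{0,1\}^S$ and arbitrary updates $Z^i=\phi_i(Z^{i-1},u_{\sigma_i})$. It answers from its last state. A randomized model must be correct with probability at least $2/3$ on each input.

This is the model of the $\Omega(N/p)$ bound. That bound is stated for recall, but it is proved through SD and applies to SD as well. Our randomized model keeps its seed in its state, while our lower bounds allow free randomness. Logarithms are base two, and $H$ is the binary entropy function.

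### 3.2 Analysis of permuted prompts

We begin with a limit that holds for every template (Appendix B.1).

**Proposition 3.** *Let $|A|=|B|=N/2$ and $U\ge2N$. Under any template of length at most $pN$, a randomized model for SD needs $S\ge N2^{-O(p)}$.*

This is far weaker than $N/p$. Our first theorem shows that much of the loss is real (Appendix B.4).

**Theorem 4 (Few reads).** *There is a constant $p_0$ such that the following holds whenever $p_0\le p\le\log^3N$. Under a PR-$p$ template that depends only on $N$ and $p$, a randomized model solves ED, and hence SD, with*
$$S\le 2^{-p^{1/19}}\,N\log(2U/N).$$

For comparison, take sets of equal size and $2N\le U=O(N)$. Verbatim copies then need $\Theta(N/p)$ bits, the upper bound coming from a bitmap of $U/p$ universe elements in each read. Permuting the same tokens brings the optimal state size to between $N2^{-O(p)}$ and $O(N2^{-p^{1/19}})$.

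With more reads, the saving is polynomial in $N$ and needs no randomness (Appendix B.3).

**Theorem 5 (Many reads).** *Fix $0<\varepsilon\le1/44$, put $\delta=\varepsilon^2/14$, and let $n=N^{o(1)}$. Under some PR-$p$ template, a deterministic model solves ED, and hence SD, on every input with*
$$p\le N^{\delta H(22\varepsilon)+o(1)},\qquad S\le N^{1-\delta+o(1)}.$$
*In particular, for every constant $C\ge 1$, choosing $\varepsilon$ with $H(22\varepsilon)<1/C$ gives $p^CS\le N^{1-\Omega(1)}$.*

These gains do not extend to general associative recall. Here the context has $N/2$ key-value pairs, each given as one token, and $N/2$ queries. We let the model emit the answer to any query at any step. It succeeds if it answers every query and makes no mistake (Appendix B.5).

**Proposition 6.** *Suppose there are at least $N/2$ possible keys and two possible values. Under any template of length at most $pN$, a randomized model for this task needs $S\ge\Omega(N/p^2)-O(\log 2p)$.*

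This is consistent with the reduction from recall to SD in Arora et al. (2024b), which uses the whole intersection and not only whether it is empty.

### 3.3 Consequences for time-space tradeoffs

A deterministic model and a template of length $T$ form an oblivious branching program of length $T$ and space $S+O(\log T)$. Each step reads one element.

**Corollary 7.** *There is a constant $c>0$ such that, for $n=N^{o(1)}$ and large $N$:*

1. *ED has deterministic oblivious branching programs with $T^2S\le N^{3-c}$.*
2. *For each fixed $0<\alpha<1$, ED has such programs with $S\le N^\alpha$ and $TS=O(N^{2-c\alpha})$.*

*Moreover, let $k=\min\{|A|,|B|\}$ and $n=k^{o(1)}$, and take $\varepsilon,\delta$ as in Theorem 5. Then SD has a deterministic model with $k^{1-\delta+o(1)}$ bits, under a template of length $Nk^{\delta H(22\varepsilon)+o(1)}$ that depends on $|A|$ and $|B|$.*

## 4 Permuted reading: the construction

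**Baseline.** Split the context into $M=2^m$ *blocks*, indexed by $V\in\{0,1\}^m$. Hash each element to a *target* $Q\in\{0,1\}^m$, and let $x[V,Q]$ encode the elements of block $V$ with target $Q$. Equal elements share a target, so it suffices to inspect each column $x[\cdot,Q]$.

Fixing $\ell$ coordinates of $Q$ selects a $2^{-\ell}$ fraction of the data. Collecting that fraction takes a full read, because every block contributes to every target. The result is $2^\ell$ reads and a saving of $2^\ell$ in memory.

**A sketch makes columns local.** We first store a small linear sketch of $x$. Given the sketch, column $Q$ is a linear function of the blocks within Hamming distance $w$ of $Q$.

**Nearby targets share a segment.** On a typical set of $\ell$ coordinates, such a block differs from $Q$ in at most $r\ll\ell$ places. We list consecutively all blocks that are this close to a given pattern on those coordinates. This *segment* serves every target with that pattern. Together, the $2^\ell$ segments show each block only
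$$\mathrm{Vol}(\ell,r):=\sum_{i\le r}\binom{\ell}{i}$$
times, where the baseline showed it $2^\ell$ times.

**Interpolation handles missing blocks.** A segment may lack some blocks that its targets need. We therefore use several coordinate sets, so that each needed block is rarely missing. From each segment, the model computes one point on a low-degree curve through the true column. The number of equal pairs in a column is a low-degree polynomial, so the model can interpolate it without ever recovering the column.

The next theorem makes this precise (Appendix B.2). The blocks are consecutive intervals of at most $\beta=\lceil N/M\rceil$ positions.

**Theorem 8 (Evaluation).** *Let $m,w,\ell,r,d$ be positive integers with $w,\ell\le m$, $M=2^m\le N$, and*
$$\binom{\ell}{r+1}\Big(\frac wm\Big)^{r+1}\le\frac1{6d}.\tag{1}$$
*There is a PR-$p$ template with $p=1+dm\,\mathrm{Vol}(\ell,2r)$ that has the following property.*

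*Let $\mathbb F$ be a prime field with $|\mathbb F|>dm$, and let $P:(\mathbb F^K)^M\to\mathbb F^R$ be a polynomial map of degree at most $d$. Suppose that the set of elements in block $V$ determines $x[V,Q]\in\mathbb F^K$ for all $Q$, possibly through a hash function that is already stored. Then a deterministic model computes $P(x[\cdot,Q])$ for all $Q$. It stores one set of at most $\beta$ elements, and at most*
$$\Big((m+1)e^{-w^2/2m}+2^{-\ell}\Big)M^2K+MR\tag{2}$$
*field elements.*

## 5 Conclusion

For SD, the $1/p$ return on rereading is a property of verbatim repetition. Fixed permutations of the copies can save more than any power of $p$, although never more than $2^{O(p)}$.

Our constants are unoptimized and far from practical. We do not claim that a trained architecture finds these updates, or that they improve running time on a RAM. It remains open whether the saving in Theorem 4 can be raised to $2^{\Omega(p)}$, and whether $N^{o(1)}$ reads suffice for a state of $N^{1-\Omega(1)}$ bits.

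## A Extended related work

**Short messages with side information.** A short broadcast can serve many receivers who each see part of the input. This idea underlies the shift protocols of Pudlák et al. (1997) and Ambainis (1996), as well as coded caching (Maddah-Ali and Niesen, 2014). Lemma 9 is a statement of this kind. Its proof uses the polynomials of Frankl and Wilson (1981), as do minrank bounds for generalized Kneser graphs (Haviv, 2018).

**Computing on shares.** Our curve is the conversion from replicated shares to Shamir shares of Cramer et al. (2005). Applying a polynomial to shares and then interpolating follows Ben-Or et al. (1988). Cook and Mertz (2024) use interpolation to save space in another setting. Grouping nearby strings by sampled coordinates comes from Indyk and Motwani (1998).

What is new here is the combination. Hashing assigns elements to targets, the sketch confines each target's needs to a Hamming ball, and segments that only approximately cover those balls act as the parties holding shares.

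**Lower bounds.** Proposition 3 follows the method of Alon and Maass (1988). Proposition 6 follows Borodin and Cook (1982), and parallels the bounds for listing intersections cited in Section 2.

## B Theoretical results

**Notation.** We identify $\{0,1\}^m$ with the subsets of $[m]$. We write $\triangle$ for symmetric difference, $\mathrm{dist}$ for Hamming distance, and $V|_I$ for the restriction of $V$ to the coordinates in $I$. Since $M\le N$, we have $M\beta\le2N$.

### B.1 Lower bound for every template

We use the theorem of Razborov (1992): deciding whether two $k$-subsets of $[4k]$ are disjoint, with error at most $1/3$, takes $\Omega(k)$ bits of communication, even with public randomness.

*Proof of Proposition 3.* Put $k=N/2$. At most $k/2$ positions occur more than $4p$ times in the template. Discard them, and let $I$ and $J$ be the remaining positions of $A$ and of $B$. Both sets have size at least $k/2$.

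Scan the template until at least half of $I$, or at least half of $J$, has appeared.

- If $I$ gets there first, keep the positions of $I$ that appeared and the positions of $J$ that did not. Give the scanned interval to Alice.
- If $J$ gets there first, do the reverse and give the interval to Bob.
- If the template ends first, keep the positions that did not appear, give the interval to Alice, and stop.

In the first two cases, repeat on the rest of the template with the new $I$ and $J$.

Every scan keeps at least half of each set. Every scan except the last uses up one occurrence of each surviving position on one side. There are therefore at most $8p+1$ scans, and both sets finish with at least $k'=\lceil k2^{-8p-2}\rceil$ positions. Alice's intervals avoid the final $J$, and Bob's avoid the final $I$.

Given two $k'$-subsets of $[4k']$, Alice writes hers on $k'$ positions of $I$, and Bob writes his on $k'$ positions of $J$. All other positions receive fixed distinct elements outside $[4k']$. This is possible because $4k'+2(k-k')\le U$. The players simulate the model, passing its state between intervals. They communicate $O(pS)$ bits, so $S=\Omega(k'/p)$. ∎

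### B.2 Evaluating polynomials from permuted reads

We first construct the sketch.

**Lemma 9.** *Let $\mathbb F$ be a prime field with $|\mathbb F|>m$. The identity matrix indexed by pairs $(V,Q)$ can be written as $\Lambda+E$, where*
$$\operatorname{rank}\Lambda\le(m+1)e^{-w^2/2m}M^2,$$
*and $E[(V,Q),(V',Q')]\ne0$ only if $\mathrm{dist}(V',Q)\le w$.*

*Proof.* Divide the pairs into classes according to $(V\cap Q,\ V\triangle Q,\ |V|)$. Entries of $\Lambda$ between different classes are zero. Fix a class, and put $\Delta=V\triangle Q$ and $s=|\Delta|$.

If $s\le w$, set $\Lambda=0$ on the class. There $E$ is the identity, and its diagonal satisfies $\mathrm{dist}(V,Q)=s\le w$.

Suppose that $s>w$. For members $(V,Q)$ and $(V',Q')$ of the class, let $t=|V\setminus V'|$. Since $|V|=|V'|$, we have $\mathrm{dist}(V,V')=2t$, and $t=0$ exactly when the two pairs coincide. The strings $V,V',Q$ agree outside $\Delta$, and $Q$ is the complement of $V$ inside $\Delta$. Hence
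$$\mathrm{dist}(V',Q)=s-2t.$$
With $D=\lfloor(s-w)/2\rfloor$, define
$$\Lambda[(V,Q),(V',Q')]=\prod_{i=1}^{D}\Big(1-\frac ti\Big).$$
This agrees with the identity matrix whenever $t\le D$. So $E$ can be nonzero only when $t>(s-w)/2$, and then $\mathrm{dist}(V',Q)<w$.

In a fixed row, $t=\sum_{i\in V\cap\Delta}(1-V'_i)$. Each row is thus a polynomial of degree at most $D$ in the $s$ Boolean variables $(V'_i)_{i\in\Delta}$. Counting multilinear monomials and applying Hoeffding's inequality, the class has rank at most
$$\mathrm{Vol}(s,D)\le2^se^{-w^2/2s}\le2^se^{-w^2/2m}.$$
Each value of $(V\cap Q,\Delta)$ accounts for $2^s$ of the $M^2$ pairs and for at most $m+1$ classes. Summing over these values proves the rank bound. ∎

Next we choose the coordinate sets. Put $q=dm$.

**Lemma 10.** *Under (1), there are $\ell$-subsets $I_1,\dots,I_q$ of $[m]$ such that, for every $X\subseteq[m]$ with $|X|\le w$, the set*
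$$\mathrm{Bad}(X)=\{j\in[q]:|X\cap I_j|>r\}$$
*has at most $m-1$ members.*

*Proof.* Draw the sets independently and uniformly, and fix $X$. Any given $r+1$ of the $\ell$ draws that form $I_j$ all land in $X$ with probability at most $(w/m)^{r+1}$. By (1), index $j$ is bad with probability at most $1/(6d)$. Therefore
$$\Pr\big[|\mathrm{Bad}(X)|\ge m\big]\le\binom{dm}{m}(6d)^{-m}\le(e/6)^m<2^{-m}.$$
A union bound over the at most $2^m$ sets $X$ completes the proof. ∎

For $j\in[q]$ and $y\in\{0,1\}^{\ell}$, define the segment
$$\Gamma_{j,y}=\{V:\mathrm{dist}(V|_{I_j},y)\le r\}.$$

**Lemma 11.** *There are $q\,\mathrm{Vol}(\ell,2r)$ permutations of the blocks that together contain all the segments as non-overlapping intervals.*

*Proof.* Fix $j$, and join two distinct patterns when their distance is at most $2r$. This graph has degree $\mathrm{Vol}(\ell,2r)-1$, so it has a proper coloring with $\mathrm{Vol}(\ell,2r)$ colors. Segments whose patterns share a color are disjoint, by the triangle inequality. For each color, list these segments one after another, followed by the remaining blocks. ∎

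*Proof of Theorem 8.* The template is one read in the original order, followed by the reads of Lemma 11. Every block appears contiguously. The model buffers the block's set of elements, from which it can compute $x[V,\cdot]$.

View $x$ as an $M^2\times K$ matrix, and factor $\Lambda=\Lambda_1\Lambda_2$ with inner dimension $\operatorname{rank}\Lambda$. Define
$$c_{V'}[V,Q]=\sum_{Q'}E[(V,Q),(V',Q')]\,x[V',Q'],\qquad
\psi_X(z)=\prod_{j\in\mathrm{Bad}(X)}\Big(1-\frac zj\Big).$$
The vector $c_{V'}[V,Q]$ depends only on block $V'$. The points $1,\dots,q$ are distinct and nonzero in $\mathbb F$. Let $\lambda_1,\dots,\lambda_q$ be the Lagrange coefficients that satisfy $g(0)=\sum_j\lambda_jg(j)$ for every polynomial $g$ of degree less than $q$.

> **Algorithm 1: Permuted reading**
>
> 1. During the first read, accumulate $Y=\Lambda_2x$ block by block. Set $\mathrm{out}[Q]=0$ for all $Q$.
> 2. When segment $\Gamma_{j,y}$ begins, call a target $Q$ *active* if $Q|_{I_j}=y$. Set $G[V,Q]=(\Lambda_1Y)[V,Q]$ for all $V$ and all active $Q$.
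> 3. After each block $V'$ of the segment, add $\psi_{V'\triangle Q}(j)\,c_{V'}[V,Q]$ to $G[V,Q]$, for all $V$ and all active $Q$ with $\mathrm{dist}(V',Q)\le w$.
> 4. When the segment ends, add $\lambda_jP(G[\cdot,Q])$ to $\mathrm{out}[Q]$ for each active $Q$. Erase $G$.

*Correctness.* For each $Q$, consider the curve
$$\gamma_Q(z)=(\Lambda x)[\cdot,Q]+\sum_{V':\,\mathrm{dist}(V',Q)\le w}\psi_{V'\triangle Q}(z)\,c_{V'}[\cdot,Q].$$
It has degree at most $m-1$ by Lemma 10. Since every $\psi_X(0)=1$, Lemma 9 gives $\gamma_Q(0)=x[\cdot,Q]$.

For each $j$, the target $Q$ is active in exactly one segment $\Gamma_{j,y}$. If a block $V'$ in the sum is absent from that segment, then $|(V'\triangle Q)\cap I_j|>r$, so $\psi_{V'\triangle Q}(j)=0$. Hence $G[\cdot,Q]=\gamma_Q(j)$ in Step 4. The polynomial $P(\gamma_Q(z))$ has degree at most $d(m-1)<q$, so at the end
$$\mathrm{out}[Q]=\sum_{j=1}^q\lambda_jP(\gamma_Q(j))=P(\gamma_Q(0))=P(x[\cdot,Q]).$$

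*State size.* The sketch $Y$ has $K\operatorname{rank}\Lambda$ entries. Exactly $M2^{-\ell}$ targets are active at a time, so $G$ has $2^{-\ell}M^2K$ entries. The outputs have $MR$ entries. Together these give (2). ∎

**Counting equal pairs.** Both applications use the same polynomial. A *slot* $(a_0,a_1,\dots,a_f)\in\{0,1\}^{f+1}$ holds an $f$-bit string if $a_0=1$, and is empty if $a_0=0$. For a collection of slots, put
$$\mathrm{Eq}=\sum_{\{a,a'\}}a_0a'_0\prod_{i=1}^f\big(a_ia'_i+(1-a_i)(1-a'_i)\big),\tag{3}$$
where the sum is over unordered pairs of different slots. This has degree $2f+2$. It counts, modulo $|\mathbb F|$, the pairs of occupied slots that hold the same string.

Both models detect a repeat inside a single block while buffering that block. It remains to find repeats between blocks.

### B.3 A deterministic model with many reads

*Proof of Theorem 5.* Let $N$ be large, and set
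$$m=\Big\lfloor\tfrac17\log N\Big\rfloor,\quad w=\lceil\varepsilon m\rceil,\quad\ell=\lfloor\varepsilon^2m/2\rfloor,\quad r=\lfloor11\varepsilon\ell\rfloor,\quad d=2n+2.$$
Then $2^\ell=N^{\delta+o(1)}$ and $e^{-w^2/2m}\le2^{-\ell}$. We also have $w/m\le2\varepsilon$ and $r+1\ge4e\varepsilon\ell$. The left side of (1) is therefore at most
$$\Big(\frac{2e\varepsilon\ell}{r+1}\Big)^{r+1}\le2^{-(r+1)}=N^{-\Omega(1)}.$$
Since $d=N^{o(1)}$, condition (1) holds.

*Finding a balanced hash function.* Let $\nu$ be least with $2^\nu\ge2nM^3$. For $\xi,\eta\in\mathbb F_{2^\nu}$, let $h_{\xi,\eta}(a)$ be the first $m$ bits of $\eta\sum_{i=1}^na_i\xi^{i-1}$. This family has at most $16n^2M^6$ members.

Choose $\xi$ and $\eta$ uniformly. Two different elements give the same sum with probability at most $n/2^\nu$. When the sums differ, the hashes agree with probability $1/M$. So the collision probability is at most $1/M+1/(2M^3)$.

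Let $\beta_V\le\beta$ be the number of distinct elements in block $V$, and let $X_{V,Q}$ count those with hash $Q$. Then
$$\mathbb E\sum_{V,Q}\Big(X_{V,Q}-\frac{\beta_V}M\Big)^2
=\sum_V\Big(\mathbb E\sum_QX_{V,Q}^2-\frac{\beta_V^2}M\Big)
\le M\Big(\beta+\frac{\beta^2}{2M^3}\Big)\le\frac{\beta^2}{M^2},$$
where the last step uses $\beta\ge2M^3$. Thus, on every input, some member of the family has $X_{V,Q}\le2\beta/M$ for all $V$ and $Q$.

The model finds such a member in one preliminary read. It keeps one bit for each member, and crosses out those that fail on the buffered block.

*Counting repeats.* Let $x[V,Q]$ list the distinct elements of block $V$ with hash $Q$, in sorted order, in $\lfloor2\beta/M\rfloor$ slots with $f=n$. Then $M^2K\le4N(n+1)$. Apply Theorem 8 with $P=\mathrm{Eq}$, $R=1$, and a prime field of size between $N^2$ and $2N^2$. Every count is less than $|\mathbb F|$. So two blocks share an element exactly when some output is nonzero.

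*Resources.* Since $2r\le22\varepsilon\ell\le\ell/2$,
$$p=2+dm\,\mathrm{Vol}(\ell,2r)\le2+dm\,2^{\ell H(22\varepsilon)}=N^{\delta H(22\varepsilon)+o(1)}.$$
The buffer, the hash selection and the outputs take at most $N^{6/7+o(1)}$ bits. The rest of (2) takes $O(m2^{-\ell}Nn\log N)=N^{1-\delta+o(1)}$ bits. ∎

*Proof of Corollary 7.* Part 1 is Theorem 5 with $C=2$ and $T=pN$. For a suitable $c$, the same programs satisfy $pS\le N^{1-c}$.

For part 2, let $k=\lceil N^\alpha\rceil$. Cover all pairs of positions by $O(N^2/k^2)$ sets of $2k$ positions, and run the model for $2k$ elements on each set in turn. Then $S\le k^{1-\delta+o(1)}\le N^\alpha$, and $TS=O(N^2pS/k)=O(N^2k^{-c})$.

For the last claim, cover the larger set by at most $N/k$ groups of $k$ positions. Run the model for $2k$ elements on each group together with the smaller set. The total length is at most $2pN$, where $p\le k^{\delta H(22\varepsilon)+o(1)}$. ∎

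### B.4 A randomized model with few reads

For $p$ to be independent of $N$, the degree of (3) must be too. We therefore compare short fingerprints within small buckets, and check the apparent matches afterwards.

*Proof of Theorem 4.* Set
$$\ell=\lfloor p^{1/18}\rfloor,\quad w=2\ell^3,\quad m=2\ell^5,\quad r=4,\quad d=10m,$$
with $p_0$ large enough for the estimates below. Then $w^2/2m=\ell$. Condition (1) holds because
$$\binom\ell5\ell^{-10}\le\frac1{120\ell^5}=\frac1{6d}.$$
Also $N\ge2^{p^{1/3}}\ge2^{\ell^6}\ge M^3$.

*Hashing.* Choose the integer $b$ for which $\mu=\beta/2^b$ lies in $[2^\ell,2^{\ell+1})$. Then $m\le b\le n$. Draw $h(a)=\eta a+\xi$ over $\mathbb F_{2^n}$, with $\eta\ne0$ and $\xi$ uniform. Any two different elements are sent to a uniformly random pair of different values.

The *bucket* of $a$ is the first $b$ bits of $h(a)$, and its target is the first $m$ bits. Its *fingerprint* is the $f=\min\{4m,n-b\}$ bits that follow the bucket. A *cell* is the set of elements of one block that lie in one bucket. A cell *overflows* if it has more than $2\mu$ elements.

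*The model.* Encode the fingerprints of each cell in $\lfloor2\mu\rfloor$ slots, leaving all slots empty if the cell overflows. Let $x[V,Q]$ consist of the $R=2^{b-m}$ encoded cells of block $V$ with target $Q$. Let $P$ apply (3) to each of the $R$ buckets separately. Its degree is at most $8m+2\le d$.

Use a prime field of size between $M^4$ and $2M^4$. This exceeds both $dm$ and every possible count. By Theorem 8, the model learns which buckets have a nonzero count. We call these buckets *flagged*.

An element is a *suspect* if it lies in an overflowing cell or in a flagged bucket. In one more read, the model collects the set of suspects. If there are more than $\tau=15N2^{-\ell}$, it answers "repeat". Otherwise it uses a final read to check exactly whether some suspect occurs twice.

*Correctness.* Suppose an element occurs in two blocks. Either one of its cells overflows, or its bucket is flagged. It is therefore a suspect, and the model always answers "repeat".

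Now suppose all elements are distinct. The model errs only if there are more than $\tau$ suspects. We bound the two kinds of suspect in turn.

The size $X$ of a cell is a sum of indicators with nonpositive pairwise covariances, so $\operatorname{Var}X\le\mathbb EX\le\mu$. If $X>2\mu$, then $X-\mathbb EX>X/2>\mu$, and so $X\le2(X-\mathbb EX)^2/\mu$. Each cell thus contributes at most $2$ overflowing elements in expectation. There are $M2^b\le2N2^{-\ell}$ cells, which gives at most $4N2^{-\ell}$ in total.

If $f=n-b$, no bucket is flagged, because $h$ is injective. Otherwise $f=4m$, and the expected number of flagged buckets is at most
$$N^22^{-b-4m}\le N\mu/M^3.$$
Each flagged bucket has at most $2M\mu$ elements outside overflowing cells. These add at most $2N\mu^2/M^2\le N2^{-\ell}$ suspects in expectation.

The expected number of suspects is therefore at most $\tau/3$. By Markov's inequality, the error probability is at most $1/3$.

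*Resources.* The number of reads is $3+40\ell^{10}\,\mathrm{Vol}(\ell,8)$, which is at most $\ell^{18}\le p$ for large $\ell$. Any further reads are ignored.

We have $M^2K\le2M\beta(f+1)=O(Nm)$, and a field element takes $O(m)$ bits. So (2) takes $O(m^32^{-\ell}N)$ bits. The buffer and the suspects are subsets of the universe of size at most $\tau$, so each takes $O(\tau\log(eU/\tau))$ bits. The final check takes $\tau$ bits, and the hash function takes $2n$ bits. In total,
$$S=O\big(\ell^{15}2^{-\ell}N\log(2U/N)\big),$$
which is at most $2^{-p^{1/19}}N\log(2U/N)$ for $p\ge p_0$. ∎

### B.5 Lower bound for recall

*Proof of Proposition 6.* Put $k=N/2$. We may assume that $k\ge800p$, since the bound is otherwise trivial. Let the keys be $1,\dots,k$ in order, with independent uniform bits as values. Let query $i$ ask for key $\pi(i)$, where $\pi$ is a uniform permutation. Fix the model's randomness so that it succeeds with probability at least $2/3$ on this distribution.

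Cut the template into $J$ windows of at most $W=\lfloor k/(400p)\rfloor$ tokens, where $J\le4pk/W\le3200p^2$. Call query $i$ *free* in a window if that window shows both query $i$ and the pair with key $\pi(i)$. Summed over all windows, the expected number of free queries is at most $JW^2/k\le k/100$.

With probability at least $2/3-1/10>1/2$, the model succeeds and this number is at most $k/10$. In that event, some window correctly answers at least $z=\lfloor k/(4J)\rfloor$ distinct queries that are not free in it.

Now fix a window and a starting state, and run the model on that window from that state. Condition on the tokens that the window shows. This determines the emitted answers and which queries are free. Take the first $z$ distinct non-free queries that are answered, if there are that many. Reveal their keys and values one query at a time.

- If the query was shown, its pair was not shown. Its value is a fresh uniform bit.
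- If the query was not shown, its key is uniform among at least $k-W-z\ge k/2$ unused keys. At most $W\le k/4$ of these keys had their pairs shown. So its value is a fresh uniform bit with probability at least $1/2$.

Each answer is thus correct with conditional probability at most $3/4$. A union bound over windows and starting states gives
$$J\,2^S(3/4)^z\ge\tfrac12.$$
Hence $S\ge z\log(4/3)-\log(2J)=\Omega(N/p^2)-O(\log2p)$. ∎
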